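# Reaching Every Entropy Wall at Once: Diversity Repair without Locating the Wall

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are often less diverse than their data. Imaginative Generative AI (IGA) corrects this by raising the generator's von Neumann entropy, in one chosen representation, toward the entropy of the data, a level called the **entropy wall**. Applying its repair guarantee requires knowing where the wall is, and the correction concerns only the chosen representation. We remove both restrictions.

Given any $m$ representations of dimension $d$, we post-process a generator so that it falls at most $\gamma$ short of **every wall simultaneously**, while its KL divergence from the data does not increase. One real sample per prompt suffices. The total number of samples is $O(\gamma^{-2}\log^2(d/\gamma)\log m)$, apart from a doubly logarithmic term, and this rate is optimal for small $\gamma\ge 1/d$. By contrast, locating even one wall takes $\Omega(d/\log d)$ samples without prompts and can be impossible with them. The guarantee extends to whole covariance spectra and to Gaussian kernels on all bounded neural embeddings of a given size.

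We also show that the wall is a **threshold of learnability**: no learner can reliably pass two walls at once, even when some generator passes both by a wide margin. Finally, we give a polynomial-time reranking version that needs only samples from the pretrained model.

## 1 Introduction

> *"When you cannot measure it, when you cannot express it in numbers, your knowledge is of a meagre and unsatisfactory kind."*
> — Lord Kelvin

A generative model is trained to reproduce a data distribution $P$, and it regularly falls short of that distribution's diversity. The shortfall has been studied for image generators [2] and language models [3] through the von Neumann entropy $H$ of a kernel covariance operator, whose exponential is the Vendi score [4, 5]. Farnia, Goli and Gohari [1] turned this score into a design objective. Their IGA framework replaces a pretrained generator $P_\theta$ by

$$
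Q_\lambda=\arg\min_Q\ \mathrm{KL}(Q\|P_\theta)-\lambda H(Q).
$$

They call $H(P)$ the **entropy wall**. They show that a target $Q=Q_\lambda$ at or below the wall satisfies the **repair inequality**

$$
\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P_\theta)\le \mathrm{KL}(P\|P_\theta).\tag{R}
$$

In words, the divergence from the data drops by at least the size of the change made to the generator.

Two obstacles separate this inequality from a usable guarantee. The first is that the wall is unknown. For one-hot features it is the Shannon entropy of a distribution on $d$ symbols, and estimating it to a small constant error takes $\Omega(d/\log d)$ samples [7, 8]. For prompted models the situation is worse, because a dataset typically has one real output per prompt.

The second obstacle, emphasized in the conclusion of [1], is that the wall depends on the representation. Raising entropy in one embedding can lower it in another, and there is generally no generator that maximizes all the entropies together. We therefore ask:

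> *Can a generator be made as diverse as the data in every representation at once, without losing fidelity and without knowing where any of the walls are?*

We show that it can. The wall is hard to estimate, but each candidate generator supplies an upper bound on it, a spectral cross-entropy, which is an ordinary expectation over real data. We let each representation bet on the gap between this upper bound and the candidate's entropy, and we use the bets as IGA multipliers. The analysis reveals two regimes.

**(Regime I) Up to the walls: repair is learnable.** A number of real samples logarithmic in the number of representations and polylogarithmic in their dimension suffices to reach all walls within a prescribed tolerance. Inequality (R) holds with no error term.

**(Regime II) Beyond the walls: imagination is not.** With just two representations, no sample size depending only on their dimension lets a learner reliably exceed both walls. This remains true when a generator exceeding both by $\Omega(\log d)$ is promised to exist.

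Our contributions are the following.

- We give an algorithm that satisfies (R) while approximately matching or exceeding the data on any countable family of diversity criteria (Theorem 1).
- We apply it to all walls and all covariance spectra in a class of representations (Theorems 2 and 3), and we prove a matching sample lower bound for the walls (Theorem 4).
- We prove that the walls can be neither located nor jointly passed (Theorem 5).
- We implement the repair by reranking black-box samples, with no increase in KL divergence from the data (Theorem 6).

Appendix A discusses the work on calibration, pseudoentropy and hypothesis selection on which we build.

## 2 Preliminaries

This section fixes the sampling model and the spectral quantities that we control. Logarithms are natural, $C$ denotes an absolute constant, and all sample spaces are standard Borel.

### 2.1 Prompted Generators and Kernel Covariance Operators

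A prompt $Z\in\mathcal Z$ has law $\mu$. A *generator* $Q$ is a Markov kernel assigning an output law $Q^z$ on $\mathcal X$ to each prompt $z$. We write $\mathbb E_Q$ for expectation under $Z\sim\mu$ and $X\sim Q^Z$, and we put

$$
\mathrm{KL}(Q\|Q')=\mathbb E_\mu\,\mathrm{KL}(Q^Z\|Q'^Z).
$$

Generation without prompts is the case where $\mathcal Z$ is a single point.

A learner is given $P_\theta$ and $n$ i.i.d. pairs $(Z_t,X_t)$ with $Z_t\sim\mu$ and $X_t\sim P^{Z_t}$. Our standing assumption is

$$
\kappa:=\mathrm{KL}(P\|P_\theta)<\infty .
$$

The learner does not know $\mu$, $P$ or $\kappa$.

A *representation* is a measurable map $\phi$ from $\mathcal Z\times\mathcal X$ to the unit sphere of a separable real Hilbert space. Usually it depends only on $x$. It defines the positive operator of unit trace

$$
\Sigma_Q^z=\int\phi(z,x)\phi(z,x)^\top\,Q^z(dx).
$$

### 2.2 Spectral Entropy Measures and Entropy Walls

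For such an operator $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, define the entropy and the spectral tails by

$$
H(\Sigma)=-\sum_i\lambda_i\log\lambda_i,\qquad T_k(\Sigma)=\sum_{i>k}\lambda_i .
$$

**Definition 1 (Audit).** An *audit* is a pair $(\phi_j,A_j)$ consisting of a representation and a measurable set of prompts. With covariances taken in $\phi_j$, put

$$
H_j(Q)=\mathbb E_\mu\big[\mathbf 1_{A_j}(Z)H(\Sigma_Q^Z)\big],\qquad
T_{j,k}(Q)=\mathbb E_\mu\big[\mathbf 1_{A_j}(Z)T_k(\Sigma_Q^Z)\big].
$$

The *wall* of the audit is $H_j(P)$. Its *effective dimension* is

$$
D_j=\big(\mathbb E_\mu\operatorname{Tr}[(\Sigma_P^Z)^{1/2}]\big)^2 .
$$

In dimension $d$ we have $1\le D_j\le d$. For a unit-bandwidth Gaussian kernel on an embedding into the ball of radius $r$ in $\mathbb R^p$, we have $\log D_j\le p+r^2$ (Lemma 3).

## 3 The Repair Framework: From Measuring Diversity to Betting on It

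We first express diversity as an infimum of linear tests. We then describe the algorithm and state its guarantee for all criteria of this form.

### 3.1 Diversity Criteria and Self-Consistent Tilts

**Definition 2 (Diversity criterion).** Let $\mathcal G$ be a nonempty family of measurable *tests* $g:\mathcal Z\times\mathcal X\to[0,1]$. Assume that it has a countable subfamily such that every test is a pointwise limit of a sequence from that subfamily. The associated *criterion* is

$$
F(Q)=\mathbb E_\mu f(Z,Q^Z),\qquad f(z,\nu)=\inf_{g\in\mathcal G}\int g(z,x)\,\nu(dx).
$$

A criterion is concave in $Q$ and takes values in $[0,1]$. The countability condition only ensures measurability. No bound on the size or complexity of $\mathcal G$ will enter our results.

**Lemma 1 (Entropy as a criterion).** Consider an audit of dimension $d$. Let $\varepsilon\in(0,\frac12]$ and $B=\log(d/\varepsilon)$. The tests

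$$
g_S(z,x)=B^{-1}\mathbf 1_{A_j}(z)\,\phi_j(z,x)^\top(-\log S)\,\phi_j(z,x),\qquad S\succeq\tfrac{\varepsilon}{d}I,\quad \operatorname{Tr}S=1,
$$

define a criterion $F_j$ with $H_j\le BF_j\le H_j+2\varepsilon$. At each prompt, a minimizing test is obtained from one eigendecomposition.

These tests are normalized versions of the entropy energies of [1]. The next lemma supplies an approximate IGA target for countably many criteria together.

**Lemma 2 (Approximately self-consistent tilt).** Let $\Lambda>0$, and let $w_j\ge0$ satisfy $\sum_jw_j\le\Lambda$. For every prompt $z$ there are functions $g_j(z,\cdot)\in\operatorname{conv}\{g(z,\cdot):g\in\mathcal G_j\}$ such that the reward $R=\sum_jw_jg_j$ and the tilt $Q^z(dx)\propto e^{R(z,x)}P_\theta^z(dx)$ satisfy

$$
\int R(z,x)\,Q^z(dx)\le\sum_jw_jf_j(z,Q^z)+\frac{\Lambda}{n}.
$$

They are found by a deterministic procedure, measurable in $(w,z)$, that makes at most $4n+8\Lambda n^2$ updates.

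### 3.2 Learning the Multipliers from Real Samples

Fix countably many criteria $F_j$, prior weights $\pi_j>0$ with $\sum_j\pi_j\le1$, rates $\eta_j\in(0,\frac14]$, and $\delta\in(0,1)$. For $i=0,1,\dots$, set

$$
\Lambda_i=\frac{2^i}{n},\qquad \tau_i=\log\frac{2(i+1)(i+2)}{\delta},\qquad b_i=3\tau_{i+1}+5 .
$$

**Run $i$.** Give criterion $j$ the initial capital $V_{0,j}=\pi_j/2$. Let $W_t=1+\sum_j(V_{t,j}-V_{0,j})$ be the total capital. For $t=1,\dots,n$:

1. Set the multipliers $w_{t,j}=\Lambda_i\eta_jV_{t-1,j}/W_{t-1}$. Let $Q_t$ and $g_{t,j}$ be given by Lemma 2 with $\Lambda=\Lambda_i$.
2. Compute the payoffs $r_{t,j}=g_{t,j}(Z_t,X_t)-f_j(Z_t,Q_t^{Z_t})$.
3. Update $V_{t,j}=V_{t-1,j}(1+\eta_jr_{t,j})$. Abort the run if $\log W_t\ge b_i$.

**Output.** Perform runs $0,1,2,\dots$ on the same $n$ samples, and let $I$ be the first run that is not aborted. If $I=0$, output $\widehat Q=P_\theta$. Otherwise let $\widehat Q$ be the uniform mixture of all generators used in runs $I-1$ and $I$.

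The algorithm terminates because $\log W_t\le n/4$ and $b_i\to\infty$. It stores only multipliers and stakes, and it solves Lemma 2 only at prompts that it meets. Each new output uses an independent draw of the mixture component, so generation is i.i.d., as in [1].

**Theorem 1 (Simultaneous repair).** Put $L=\log(1/\delta)+\log\log(16+n^2\kappa)$. With probability at least $1-\delta$, the generator $\widehat Q$ satisfies (R), we have $I\le\log_2(1+n^2\kappa)$, and for every $j$,

$$
F_j(\widehat Q)\ \ge\ (1-4\eta_j)F_j(P)-\frac{4\log(1/\pi_j)+52L}{\eta_jn}.
$$

Appendix B contains the proofs for this section. The main point is that the expected relative gain in capital, multiplied by the stake $\Lambda_i$, is essentially the surplus in (R). A run that gains capital therefore improves the generator. A run in which no account grows large leaves no substantial diversity deficit. The last aborted run earns enough surplus to cover any loss in the following run, so their mixture has both properties.

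## 4 The Entropy Wall as the Boundary between Learnable and Unlearnable Diversity

We now specialize Theorem 1 to spectral diversity and show where the guarantee ends. The proofs are in Appendix C.

### 4.1 Up to the Walls: Simultaneous Diversity Repair

**Theorem 2 (Reaching every wall).** Consider $m$ audits of dimension at most $d$, and let $\gamma\in(0,1]$. Suppose that

$$
n\ \ge\ C\,\frac{\log^2(8d/\gamma)}{\gamma^2}\Big(\log\frac m\delta+\log\log(16+n^2\kappa)\Big).\tag{1}
$$

Then there is a learner whose output $\widehat Q$, with probability at least $1-\delta$, satisfies (R) and

$$
H_j(\widehat Q)\ge H_j(P)-\gamma\qquad\text{for all }j .\tag{2}
$$

Without prompts, (2) says that every Vendi score of $\widehat Q$ is at least $e^{-\gamma}$ times that of the data. Combining (R) with (2) also gives

$$
\mathrm{KL}(P\|\widehat Q)\le\mathrm{KL}(P\|P_\theta)-\inf\big\{\mathrm{KL}(Q\|P_\theta):H_j(Q)\ge H_j(P)-\gamma\text{ for all }j\big\}.
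$$

This is the improvement that the projection argument of [1, 2] guarantees to an oracle that knows all the walls and projects onto the constraints (2).

The next theorem allows infinitely many representations, each of arbitrary dimension. It also controls the whole spectrum and any countable family of discriminators.

**Theorem 3 (All representations and all spectral scales).** Let $(\phi_j,A_j)_{j\ge1}$ be audits, let $h_j:\mathcal Z\times\mathcal X\to[0,1]$ be measurable, and let $\sum_je^{-\ell_j}\le1$. Assume $n\ge3$ and $\kappa\le e^n$, and put

$$
\gamma_j(s)=C\sqrt{\frac{\ell_j+\log(n/\delta)+\log(1+s)}{n}} .
$$

There is a learner whose output $\widehat Q$, with probability at least $1-\delta$, satisfies (R) and the following for every $j$.

1. **Entropy.** If $D_j<\infty$ and $B_j=\log(nD_j)$, then $H_j(\widehat Q)\ge H_j(P)-B_j\,\gamma_j(B_j)$.
2. **Spectrum.** For every $k\ge1$, $T_{j,k}(\widehat Q)\ge T_{j,k}(P)-\gamma_j(\log k)$.
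3. **Indistinguishability.** $|\mathbb E_{\widehat Q}h_j-\mathbb E_Ph_j|\le\gamma_j(0)$.

For example, take all networks described by at most $b$ bits that map into the ball of radius $r$ in $\mathbb R^p$, each followed by a Gaussian kernel. We may use $\ell_j=O(b)$. Up to logarithmic factors, $b(p+r^2)^2/\gamma^2$ real samples then suffice for a single generator to reach all of their walls within $\gamma$.

Part 2 says that the leading $k$ directions of $\widehat Q$ carry little more mass than the leading $k$ directions of the data. The sample cost depends on $k$ only through $\log\log k$.

**Theorem 4 (Optimality).** Let $d\ge4$, $m\ge2$, $\delta\le\frac14$ and $0<\gamma\le\frac1{50}\log d$. There are $m$ audits of dimension $d$, without prompts, and a base generator with the following property. Any learner that achieves (2) with probability at least $1-\delta$ for every $P$ with $\kappa\le1$ needs

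$$
n\ \ge\ \frac{\log^2d\,\log(m/\delta)}{800\,\gamma^2}.
$$

This bound does not require (R). Hence (1) is optimal up to a constant whenever $1/d\le\gamma\le1/50$ and $m/\delta\ge\log(16+n^2\kappa)$. In that range, the fidelity guarantee costs only a constant factor in samples.

### 4.2 Beyond the Walls: A Statistical Barrier

With one representation, a learner can pass the wall whenever that is feasible, simply by maximizing entropy. With two, it must decide which representation to favor, and the samples may not contain that information.

**Theorem 5 (The walls can be neither jointly passed nor located).** Let $n\ge1$, $d\ge3$ and $\Delta=\log(d-1)$. There are a prompt law, a base generator, two audits of dimension $d$, and a finite family of data distributions with $\kappa\le\log d$, such that the following hold.

1. **Passing is feasible.** For every $P$ in the family, some generator exceeds both walls by at least $\Delta/4-1/7$.
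2. **Passing is not learnable.** For every learner using $n$ samples, there is a $P$ in the family under which its output strictly exceeds both walls with probability at most $0.55$.
3. **The wall cannot be located.** For every estimator of $H_1(P)$ using $n$ samples, there is a $P$ in the family under which its error is below $\Delta/4$ with probability at most $0.55$.

If $5n^2<d-1$, the same statements hold without prompts, with $\Delta=\log\frac{d-1}{5n^2}$.

Theorems 2 and 5 give the wall an operational meaning. Every negative margin is attainable from a number of samples independent of the prompt space. No positive margin is, even under the promise that it is feasible.

## 5 Repair by Reranking for Black-Box Generators

The algorithm of Section 3 integrates against $P_\theta^z$. We now assume only that we can sample from $P_\theta^z$ and evaluate the kernels.

**Training.** For each real pair $(Z_t,X_t)$, draw $N-1$ candidates from $P_\theta^{Z_t}$ and insert $X_t$ at a uniformly random position. Treat the prompt together with this pool as a new prompt, and the position of the real sample as a new output. Apply Theorem 2 with the uniform law on positions as the base generator. The result is a rule for selecting one member of a pool.

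**Sampling.** Given a prompt, draw $N$ fresh candidates from the pretrained model and return the one chosen by the rule.

**Theorem 6 (Black-box repair).** Consider $m$ audits of arbitrary dimension, and let $N\ge3$ and $\gamma\in(0,1]$. Suppose that (1) holds with $d$ replaced by $N$ and $\kappa$ by $\log N$. With probability at least $1-\delta$, the reranked generator $\widehat Q$ satisfies

$$
\mathrm{KL}(P\|\widehat Q)\le\mathrm{KL}(P\|P_\theta),
$$

and, for every $j$ with $D_j<\infty$ and every $M\ge1$,

$$
H_j(\widehat Q)\ge H_j(P)-\gamma-3\log N\Big(\sqrt{\frac{MD_j}{N}}+\beta_M\Big),\qquad
\beta_M=\Pr_P\Big[\frac{dP^Z}{dP_\theta^Z}(X)>M\Big].
$$

Training, and the generation of each output, take a number of operations polynomial in $n$, $m$ and $N$. Here kernel evaluations, elementary functions and eigendecompositions count as exact operations.

The proof is in Appendix D. The KL guarantee holds at every pool size. The effective dimension and the base model's coverage of the data determine how many *generated* samples are needed. They affect the number of *real* samples only through $\log N$.

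## 6 Conclusion and Discussion

Guaranteeing diversity takes far fewer real samples than measuring it. A mixture of approximate IGA targets can reach the entropy wall in every representation of a large class while retaining the exact repair inequality. The walls are also where such simultaneous guarantees end, so the distinction between repair and imagination in [1] corresponds to a threshold of learnability.

The guarantees have three limitations. They are one-sided, since $\widehat Q$ may overshoot a wall that cannot be located. They concern averages over specified groups of prompts, not individual prompts. Finally, Theorem 3 is a statement about sample complexity. The running time in Theorem 6 is polynomial in the number of audits, and the pool must be large when the base model rarely produces parts of the data.

## References

1. F. Farnia, H. Goli, A. Gohari. Imaginative Generative AI: Crossing the entropy wall into worlds beyond imitation. arXiv:2608.09385, 2026.
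2. F. Farnia, M. Jalali, A. Ospanov. Exposing diversity bias in deep generative models: Statistical origins and correction of diversity error. arXiv:2602.14682, 2026.
3. Y. Wu, F. Farnia. Do large language models capture the diversity in their training data? arXiv:2609.02275, 2026.
4. D. Friedman, A. B. Dieng. The Vendi score: A diversity evaluation metric for machine learning. *TMLR*, 2023.
5. F. Bach. Information theory with kernel methods. *IEEE Trans. Inf. Theory*, 2023.
6. A. Ospanov, F. Farnia. Do Vendi scores converge with finite samples? *UAI*, 2025.
7. G. Valiant, P. Valiant. Estimating the unseen. *STOC*, 2011.
8. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
9. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
10. S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. *ICML*, 2017.
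11. M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, Y. Zhang. Calibration, entropy rates, and memory in language models. *ICML*, 2020.
12. S. Zhao, M. Kim, R. Sahoo, T. Ma, S. Ermon. Calibrating predictions to decisions. *NeurIPS*, 2021.
13. P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.
14. L. Hu, S. Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. arXiv:2507.05972, 2025.
15. O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
16. O. Bousquet, M. Braverman, K. Efremenko, G. Kol, S. Moran. Statistically near-optimal hypothesis selection. *FOCS*, 2021.
17. A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.
18. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
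19. V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.
20. G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. *ICML*, 2025.
21. G. Farina, J. C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.
22. L. Hu, K. Tian, C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
23. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
24. Z. Ma, M. Collins. Noise contrastive estimation and negative sampling for conditional models. *EMNLP*, 2018.
25. D. Lawson, G. Tucker, B. Dai, R. Ranganath. Energy-inspired models: Learning with sampler-induced distributions. *NeurIPS*, 2019.

## Appendix A. Related Work

**Measuring and repairing diversity.** Finite-sample estimation of spectral entropy is studied in [5, 6]. The repair theorems of [1, 2] rest on the Pythagorean inequality for information projections [9]. They concern one entropy functional and assume that the chosen level does not exceed the wall. Arora et al. [10] showed that fooling all small discriminators does not prevent mode collapse. Theorem 3 supplies a diversity guarantee alongside indistinguishability.

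**Calibration and pseudoentropy.** Comparing a model's entropy with its cross-entropy on real data is the idea behind entropy calibration [11], where a one-parameter tilt also improves log loss. Decision calibration and loss outcome indistinguishability [12, 13] use the same comparison for general losses.

The closest result of this kind is due to Hu and Vadhan [14]. They construct one simulator whose entropy is approximately at least that of the data for a whole family of entropy functions, and they bound its circuit complexity. A boosting construction started from $P_\theta$, with fresh samples in every round, gives a sample bound linear in $\kappa$ and of order $\gamma^{-4}$. Ours is doubly logarithmic in $\kappa$ and of order $\gamma^{-2}$.

**Hypothesis selection.** In [15, 16], a learner finds a distribution that is nearly as close to each of $m$ hypotheses as the data distribution is, without estimating any of these distances. See [17] for recent algorithms. This is an earlier instance of one-sided learning for functionals that cannot be estimated. It involves neither prompts nor a repair inequality.

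**Betting and reranking.** Choosing a prediction against a weighted collection of tests goes back to approachability and defensive forecasting [18, 19]. It has been developed for high-dimensional prediction, generation and recalibration in [20–22]. Our capital update is the Prod rule [23]. What Theorem 1 adds is the link between capital and the surplus in (R), together with the two-run argument that makes (R) exact with high probability.

Planting a real sample among generated ones is the device of ranking-based contrastive estimation [24]. Its connection to the likelihood of a resampled generator appears in [25].

## Appendix B. Proofs for Section 3

We use two standard facts. *Hoeffding's lemma* states that $\log\mathbb Ee^{\alpha Y}\le\alpha\mathbb EY+\alpha^2\Lambda^2/2$ when $|Y|\le\Lambda$. *Ville's inequality* states that a nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$.

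**Proof of Lemma 1.** The eigenvalues of $S$ lie in $[e^{-B},1]$, so the tests take values in $[0,1]$. A countable dense set of matrices $S$ gives the required subfamily.

Let $\Sigma$ have eigenpairs $(\lambda_i,v_i)$, and put $s_i=v_i^\top Sv_i$. Then $s_i\ge\varepsilon/d$ and $\sum_is_i=1$. Jensen's inequality and nonnegativity of KL divergence give

$$
-\operatorname{Tr}(\Sigma\log S)\ \ge\ -\sum_i\lambda_i\log s_i\ \ge\ H(\Sigma).
$$

The first inequality is an equality when $S$ is diagonal in this basis. The choice $s_i=(1-\varepsilon)\lambda_i+\varepsilon/d$ has value at most $H(\Sigma)-\log(1-\varepsilon)\le H(\Sigma)+2\varepsilon$. Averaging over prompts proves the two bounds.

The optimality conditions of the scalar convex problem give the minimizer $s_i=\max(c\lambda_i,\varepsilon/d)$, where $c$ makes the sum equal to one. ∎

**Proof of Lemma 2.** Fix $z$ and suppress it. We apply the Frank–Wolfe method to $\Psi(R)=\log\int e^R\,dP_\theta$, which takes values in $[0,\Lambda]$.

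Start with the first test in each countable subfamily. Given the current $R$ and its tilt $\nu$, let $g_j'$ be the first test in the $j$-th subfamily with $\int g_j'\,d\nu\le f_j(\nu)+\frac1{2n}$. Any other measurable choice from $\mathcal G_j$ with this property works equally well. Put $R'=\sum_jw_jg_j'$.

If $\int(R-R')\,d\nu\le\frac{\Lambda}{2n}$, stop. The required inequality then holds.

Otherwise replace every $g_j$ by $(1-\alpha)g_j+\alpha g_j'$, where $\alpha=\min(1,\frac1{2\Lambda n})$. By Hoeffding's lemma, the change in $\Psi$ is

$$
\log\int e^{\alpha(R'-R)}\,d\nu\ \le\ -\frac{\alpha\Lambda}{2n}+\frac{\alpha^2\Lambda^2}{2}\ \le\ -\frac{\alpha\Lambda}{4n}.
$$

There are therefore at most $4n/\alpha\le4n+8\Lambda n^2$ updates. Every step is measurable in $(w,z)$. ∎

**Proof of Theorem 1.** Define the surplus

$$
\Gamma(Q)=\kappa-\mathrm{KL}(P\|Q)-\mathrm{KL}(Q\|P_\theta).
$$

It is concave and at most $\kappa$, and (R) is the statement $\Gamma(Q)\ge0$. All generators below have bounded log-density with respect to $P_\theta$, so all divergences are finite.

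Fix a run $i$. For the analysis, continue it until $t=n$ even if it is aborted. Let $\mathbb E_{t-1}$ condition on the first $t-1$ samples, which determine $w_t$, $Q_t$ and the functions $g_{t,j}$.

Since $|r_{t,j}|\le1$, every account stays positive, and so $W_t\ge\frac12$ and $W_t\ge V_{t,j}$. Moreover,

$$
W_t=W_{t-1}(1+u_t),\qquad u_t=\Lambda_i^{-1}\sum_jw_{t,j}r_{t,j}\in[-\tfrac14,\tfrac14].
$$

*Step 1: capital certifies surplus.* Let $R_t$ be the reward defining $Q_t$. The normalizing constant of the tilt depends only on the prompt, so it cancels in

$$
\Gamma(Q_t)=\mathbb E_P\log\frac{dQ_t}{dP_\theta}-\mathbb E_{Q_t}\log\frac{dQ_t}{dP_\theta}=\mathbb E_PR_t-\mathbb E_{Q_t}R_t .
$$

Lemma 2 now gives

$$
\Gamma(Q_t)\ge\sum_jw_{t,j}\big(\mathbb E_Pg_{t,j}-F_j(Q_t)\big)-\frac{\Lambda_i}{n}=\Lambda_i\Big(\mathbb E_{t-1}u_t-\frac1n\Big).
$$

The process $W_t\exp(-\sum_{s\le t}\mathbb E_{s-1}u_s)$ is a supermartingale started at $1$, because $(1+a)e^{-a}\le1$. By Ville's inequality, except with probability $e^{-\tau_i}$, we have for all $t\le n$

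$$
\sum_{s\le t}\Gamma(Q_s)\ \ge\ \Lambda_i(\log W_t-\tau_i-1).\tag{3}
$$

*Step 2: bounded capital certifies diversity.* Fix $j$ and write $\eta=\eta_j$. For $g,f\in[0,1]$ we have $(g-f)^2\le g+f$. Also, $(1+a)^{-1}\le1-a+2a^2$ for $a\ge-\frac12$. Hence

$$
\frac1{1+\eta(g-f)}\le1-\eta(1-2\eta)g+\eta(1+2\eta)f .
$$

At every prompt, $g_{t,j}$ is a convex combination of tests, so $\mathbb E_Pg_{t,j}\ge F_j(P)$. With

$$
a_{t,j}=(1-2\eta)F_j(P)-(1+2\eta)F_j(Q_t),
$$

it follows that $\mathbb E_{t-1}(1+\eta r_{t,j})^{-1}\le e^{-\eta a_{t,j}}$.

Thus $(V_{0,j}/V_{t,j})\exp(\eta\sum_{s\le t}a_{s,j})$ is a supermartingale started at $1$. Apply Ville's inequality and use $V_{t,j}/V_{0,j}\le2W_t/\pi_j$. Except with probability $\pi_je^{-\tau_i}$, we have for all $t\le n$

$$
\eta_j\sum_{s\le t}a_{s,j}\ \le\ \log(2W_t)+\tau_i+2\log(1/\pi_j).\tag{4}
$$

The total failure probability over all $i$ and $j$ is at most $\sum_i2e^{-\tau_i}=\delta$. This union bound needs no independence between runs. From now on, assume that (3) and (4) hold for every run.

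*Step 3: the stake stays bounded.* Suppose $I\ge1$. Apply (3) to run $I-1$ at the time it is aborted:

$$
n\kappa\ \ge\ \Lambda_{I-1}(b_{I-1}-\tau_{I-1}-1)\ \ge\ 4\Lambda_{I-1}.
$$

So $2^I\le n^2\kappa$. In all cases $I\le\log_2(1+n^2\kappa)$, which gives $I+3\le3\log(16+n^2\kappa)$. Since $L\ge1$,

$$
\tau_{I+1}\le\log18+2L\le5L.\tag{5}
$$

*Step 4: the repair inequality.* If $I=0$, then $\Gamma(\widehat Q)=\Gamma(P_\theta)=0$.

Otherwise, add (3) at the ends of runs $I-1$ and $I$. In the former, $\log W_t\ge b_{I-1}$. In the latter, $\log W_n\ge-\log2$. Since $\Lambda_I=2\Lambda_{I-1}$ and $b_{I-1}=3\tau_I+5$, the total surplus is at least

$$
\Lambda_{I-1}\big[(b_{I-1}-\tau_{I-1}-1)-2(\log2+\tau_I+1)\big]\ \ge\ \Lambda_{I-1}(2-2\log2)>0 .
$$

Concavity gives $\Gamma(\widehat Q)\ge0$.

*Step 5: the criteria.* Capital grows by a factor of at most $5/4$ per round. At the end of either run we therefore have $\log(2W_t)\le b_I+1$. By (5), the right side of (4) is then at most

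$$
4\tau_{I+1}+6+2\log(1/\pi_j)\le 26L+2\log(1/\pi_j).
$$

If $I\ge1$, add (4) for the two runs and divide by their total length, which is at least $n$. Concavity of $F_j$ yields

$$
(1+2\eta_j)F_j(\widehat Q)\ge(1-2\eta_j)F_j(P)-\frac{52L+4\log(1/\pi_j)}{\eta_jn}.
$$

The claim follows from $(1-2\eta_j)/(1+2\eta_j)\ge1-4\eta_j$.

If $I=0$, the same argument bounds the average of $F_j(Q_t)$ over run $0$ with half the additive error. In that run $0\le R_t\le1/n$, so $Q_t^z$ is within total variation $1/n$ of $P_\theta^z$. Hence $F_j(P_\theta)\ge F_j(Q_t)-1/n$, and the other half of the error absorbs $1/n$. ∎

## Appendix C. Proofs for Section 4

**Proof of Theorem 2.** Pad all representations to dimension $d$. Use the criteria of Lemma 1 with $\varepsilon=\gamma/8$, so that $B=\log(8d/\gamma)$. Apply Theorem 1 with $\pi_j=1/m$ and $\eta_j=\gamma/(8B)$. It gives (R) and, since $F_j(P)\le1$,

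$$
H_j(\widehat Q)\ \ge\ BF_j(\widehat Q)-\frac\gamma4\ \ge\ H_j(P)-\frac{3\gamma}4-\frac{8B^2(4\log m+52L)}{\gamma n}.
$$

Under (1), the last term is at most $\gamma/4$. ∎

For infinite-dimensional representations we use the profile $S_s(\Sigma)=\sum_i\min(\lambda_i,e^{-s})$, defined for $s\ge0$.

**Lemma 3 (Spectral profiles).** Let $\Pi$ range over orthogonal projections. For positive operators of unit trace, the following hold.

**(a)** The tails and the profile have the variational forms

$$
T_k(\Sigma)=\min_{\operatorname{rank}\Pi\le k}\big(1-\operatorname{Tr}\Pi\Sigma\big),\qquad
S_s(\Sigma)=\min_{\operatorname{rank}\Pi\le e^s}\big(1-\operatorname{Tr}\Pi\Sigma+e^{-s}\operatorname{rank}\Pi\big).
$$

**(b)** $H(\Sigma)+1=\int_0^\infty S_s(\Sigma)\,ds$, and $\int_B^\infty S_s(\Sigma)\,ds\le2e^{-B/2}\operatorname{Tr}\Sigma^{1/2}$ for $B\ge0$.

**(c)** If $\operatorname{Tr}\Sigma^{1/2}<\infty$ and $B\ge 0$, then

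$$
H(\Sigma')\ge H(\Sigma)-\tfrac B2\|\Sigma-\Sigma'\|_1-2e^{-B/2}\operatorname{Tr}\Sigma^{1/2}.
$$

**(d)** For the kernel $e^{-\|y-y'\|^2/2}$ on $\{y\in\mathbb R^p:\|y\|\le r\}$, every covariance satisfies $(\operatorname{Tr}\Sigma^{1/2})^2\le2^pe^{r^2}$.

*Proof.* (a) By Ky Fan's principle, the maximum of $\operatorname{Tr}\Pi\Sigma$ over rank at most $k$ is $\sum_{i\le k}\lambda_i$. This gives the first formula. The quantity $T_k+ke^{-s}$ is minimized by taking $k$ to be the number of eigenvalues above $e^{-s}$. That number is at most $e^s$, and the resulting value is $S_s$.

(b) Use $\int_0^\infty\min(\lambda,e^{-s})\,ds=\lambda-\lambda\log\lambda$ and $\min(\lambda,e^{-s})\le\sqrt\lambda\,e^{-s/2}$.

(c) The operator $\Sigma-\Sigma'$ has trace zero, so (a) gives $|S_s(\Sigma)-S_s(\Sigma')|\le\frac12\|\Sigma-\Sigma'\|_1$. Integrate over $[0,B]$ and apply (b).

(d) Use the features $\phi_\alpha(y)=e^{-\|y\|^2/2}y^\alpha/\sqrt{\alpha!}$ for multi-indices $\alpha\in\mathbb Z_{\ge0}^p$. By Jensen's inequality and Cauchy–Schwarz,

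$$
(\operatorname{Tr}\Sigma^{1/2})^2\le\Big(\sum_\alpha\sqrt{\Sigma_{\alpha\alpha}}\Big)^2\le\sum_\alpha2^{-|\alpha|}\sum_\alpha2^{|\alpha|}\Sigma_{\alpha\alpha}=2^p\,\mathbb Ee^{\|y\|^2}\le 2^pe^{r^2}.\qquad∎
$$

**Proof of Theorem 3.** Write $S_{j,s}(Q)=\mathbb E_\mu[\mathbf 1_{A_j}(Z)S_s(\Sigma_Q^Z)]$. By Lemma 3(a), both $T_{j,k}$ and $S_{j,s}/2$ are criteria. Their tests are, respectively,

$$
\mathbf 1_{A_j}\big(1-\|\Pi\phi_j\|^2\big)\qquad\text{and}\qquad\tfrac12\mathbf 1_{A_j}\big(1-\|\Pi\phi_j\|^2+e^{-s}\operatorname{rank}\Pi\big),
$$

with the rank restrictions of that lemma. Separability of the feature space provides the countable subfamilies.

For each $j$ and each integer $l\ge0$, put $s=l/n$ and take the four criteria

$$
S_{j,s}(Q)/2,\qquad T_{j,\lfloor e^s\rfloor}(Q),\qquad \mathbb E_Qh_j,\qquad 1-\mathbb E_Qh_j .
$$

Give each of them the prior weight and rate

$$
\pi=\frac{e^{-\ell_j}}{4(l+1)(l+2)},\qquad \eta=\min\Big(\frac14,\sqrt{\frac{\log(n/(\pi\delta))}{n}}\Big).
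$$

The assumptions on $n$ and $\kappa$ imply $L\le2\log(n/\delta)$. Theorem 1 therefore gives (R) and bounds the deficit in each criterion by $C\sqrt{\log(n/(\pi\delta))/n}$. When $\eta=\frac14$, this bound holds trivially. It is at most $\gamma_j(s)$ for a suitable constant, and the case $l=0$ proves part 3.

For arbitrary $s$, round up to the next grid point $s'$. Then $e^{-1/n}S_s\le S_{s'}\le S_s$, so rounding costs at most $1/n$.

For arbitrary $k$, round $\log k$ up to the next grid point $s'$ and put $k'=\lfloor e^{s'}\rfloor$. Then $k\le k'\le ke^{1/n}$. Since $\lambda_{k+1}\le1/k$, we have $0\le T_k-T_{k'}\le2/n$.

After enlarging $C$, this proves part 2 and shows that $S_{j,s}(\widehat Q)\ge S_{j,s}(P)-\gamma_j(s)$ for all $s\ge0$. Integrate the last inequality over $[0,B_j]$. Lemma 3(b) gives

$$
H_j(\widehat Q)\ge H_j(P)-B_j\gamma_j(B_j)-2e^{-B_j/2}\sqrt{D_j}.
$$

The final term equals $2/\sqrt n$ and is absorbed into the constant. ∎

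The two lower bounds share one construction. Suppose an output has a coordinate $y\in\{1,\dots,d-1\}$, and let $E$ be a set of outputs. Let $\phi_E$ equal the basis vector $e_y$ on $E$ and $e_d$ outside $E$. Its covariance is diagonal. A law giving mass $q$ to $E$ therefore has entropy at most

$$
\psi(q)=h_{\mathrm b}(q)+q\log(d-1),\tag{6}
$$

where $h_{\mathrm b}$ is the binary entropy. Equality holds if $y$ is uniform given $E$.

**Proof of Theorem 4.** Let $K=\lfloor m/2\rfloor$, and let the outputs be pairs $(v,y)\in\{0,1\}^K\times\{1,\dots,d-1\}$. Use the $2K$ representations $\phi_{\{v_k=b\}}$, repeating one if $m$ is odd.

Put $\beta=5\gamma/\log d\le\frac1{10}$. Let $P_0=P_\theta$ be uniform. For $1\le k\le K$, let $P_k$ be the product law that differs from $P_0$ only in that $v_k$ has mean $\frac12+\beta$. Bounding KL divergence by $\chi^2$ divergence gives $\mathrm{KL}(P_k\|P_0)\le4\beta^2\le1$.

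On $(0,\frac35]$ we have

$$
\psi'(q)=\log\frac{(d-1)(1-q)}q\ge\log\frac{2(d-1)}3\ge\frac12\log d .
$$

Every $P\in\{P_0,\dots,P_K\}$ attains equality in (6). Thus (2) forces $\widehat Q(v_k=b)\ge P(v_k=b)-2\gamma/\log d$ for both values of $b$. In other words, every coordinate of $v$ has mean within $0.4\beta$ of its mean under $P$.

The sets $E_0,\dots,E_K$ of outputs $\widehat Q$ that succeed for $P_0,\dots,P_K$ are therefore disjoint. Under $P_0$, some $E_k$ with $k\ge1$ has probability at most $\delta/K$. Under $P_k$, it has probability at least $\frac34$. Data processing for this event gives

$$
4n\beta^2\ \ge\ \tfrac34\log\frac K\delta-\log2\ \ge\ \tfrac14\log\frac K\delta\ \ge\ \tfrac18\log\frac m\delta .
$$

Substituting the value of $\beta$ completes the proof. ∎

**Proof of Theorem 5.** Let the outputs be pairs $(v,y)\in\{1,2\}\times\{1,\dots,d-1\}$, and let $P_\theta$ be uniform. Use $\phi_b=\phi_{\{v=b\}}$ and $A_b=\mathcal Z$ for $b=1,2$. Put $\rho=\psi(\frac12)$. By (6), every generator satisfies

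$$
H_1(Q)+H_2(Q)\le2\rho.\tag{7}
$$

Let $K=5n^2$. For $b\in\{1,2\}$ and a function $\sigma:\{1,\dots,K\}\to\{1,\dots,d-1\}$, define $P_{b,\sigma}$ as follows. Draw $Z\in\{1,\dots,K\}$ and $v$ independently and uniformly. If $v=b$, draw $y$ uniformly. Otherwise set $y=\sigma(Z)$. In the prompted version $Z$ is the prompt, and in the other version it is hidden.

In both versions $\kappa\le\frac12\log(d-1)$. Wall $b$ equals $\rho$, and the other wall is at most $\rho-\Delta/2$.

For part 1, take $y$ uniform and independent of $v$, and give $\{v=b\}$ the probability $\frac12+\frac{\Delta}{4\log(d-1)}\le\frac34$. Since $\log2-h_{\mathrm b}(\frac14)<\frac17$, the two entropies are at least $\rho+\Delta/4-\frac17$ and $\rho-\Delta/4-\frac17$. This gives the stated margin.

For parts 2 and 3, draw $\sigma$ uniformly at random. If $Z_1,\dots,Z_n$ are distinct, the observed outputs are independent and uniform for either value of $b$. The two averaged sample laws thus have total variation distance at most $n^2/(2K)=0.1$. Given two disjoint events, one for each $b$, one of them has probability at most $0.55$ under its own averaged law. The same then holds for some fixed $\sigma$.

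Strictly exceeding both walls of $P_{b,\sigma}$ requires $H_b(\widehat Q)>\rho$. These two events are disjoint by (7), which proves part 2.

An estimate of the first wall with error below $\Delta/4$ must lie above $\rho-\Delta/4$ when $b=1$, and below it when $b=2$. This proves part 3. ∎

## Appendix D. Proofs for Section 5

**Proof of Theorem 6.** Let $\mathbb U$ be the law of $(Z,Y_1,\dots,Y_N)$ when all candidates come from $P_\theta^Z$. Let $\mathbb P$ be its law when a real sample is planted at a uniformly random position $J$. Put

$$
\omega_k=\frac{dP^Z}{dP_\theta^Z}(Y_k),\qquad\bar\omega=\frac1N\sum_k\omega_k ,
$$

and let $\upsilon$ denote the uniform law on positions.

The planted joint law of $(Z,Y,J)$ has density $\omega_J$ with respect to $\mathbb U\otimes\upsilon$. Hence $d\mathbb P/d\mathbb U=\bar\omega$, and given the prompt and pool, $J$ has law $p_k=\omega_k/(N\bar\omega)$. Since $(Z,Y_J)$ is a real sample, $\mathbb E\log\omega_J=\kappa$. The chain rule gives

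$$
\kappa=\mathrm{KL}(\mathbb P\|\mathbb U)+\tilde\kappa,\qquad\tilde\kappa=\mathbb E_{\mathbb P}\mathrm{KL}(p\|\upsilon)\le\log N.\tag{8}
$$

*Step 1: the selection rule.* For audit $j$, represent position $k$ by the $k$-th column of the square root of the pool's Gram matrix. This is a unit vector in $\mathbb R^N$. For any weights $q$, the resulting covariance has the same nonzero spectrum as

$$
\Sigma_q=\sum_kq_k\,\phi_j(Z,Y_k)\phi_j(Z,Y_k)^\top .
$$

Theorem 2 applies with prompt law $\mathbb P$, data law $p$, base generator $\upsilon$ and dimension $N$. With probability at least $1-\delta$, it returns a rule $q$, defined on every pool, such that

$$
\mathbb E_{\mathbb P}\mathrm{KL}(p\|q)\le\tilde\kappa,\qquad
\mathbb E_{\mathbb P}[\mathbf 1_{A_j}H(\Sigma_q)]\ge\mathbb E_{\mathbb P}[\mathbf 1_{A_j}H(\Sigma_p)]-\gamma\quad\text{for all }j.\tag{9}
$$

*Step 2: fidelity.* The map $(Z,Y,J)\mapsto(Z,Y_J)$ sends $\mathbb P\otimes p$ to the law of a real pair. It sends $\mathbb U\otimes q$ to the law of a pair generated by $\widehat Q$. Data processing, (8) and (9) give

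$$
\mathrm{KL}(P\|\widehat Q)\le\mathrm{KL}(\mathbb P\|\mathbb U)+\mathbb E_{\mathbb P}\mathrm{KL}(p\|q)\le\kappa .
$$

*Step 3: two pool estimates.* Work under $\mathbb U$ and condition on $Z$. Split $\omega_k=\omega_k'+\omega_k''$, where $\omega_k'=\omega_k\mathbf 1\{\omega_k\le M\}$. The conditional second moment of $\omega_k'$ is at most $M$, and the unconditional mean of $\omega_k''$ is $\beta_M$. Centering the two parts separately and then averaging over $Z$ gives

$$
\mathrm{TV}(\mathbb P,\mathbb U)=\tfrac12\mathbb E_{\mathbb U}|\bar\omega-1|\le\tfrac12\sqrt{M/N}+\beta_M.\tag{10}
$$

Next write $\Sigma=\Sigma_P^Z$ and $G_k=\phi_j(Z,Y_k)\phi_j(Z,Y_k)^\top-\Sigma$. Then $\|G_k\|_1\le2$ and $\mathbb E_{\mathbb U}[\omega_kG_k\mid Z]=0$. By the change of measure,

$$
\mathbb E_{\mathbb P}\|\Sigma_p-\Sigma\|_1=\mathbb E_{\mathbb U}\Big\|\frac1N\sum_k\omega_kG_k\Big\|_1 .
$$

Again center the two parts conditionally on $Z$. The part containing $\omega_k''$ contributes at most $4\beta_M$. The centered average $\Xi$ of the terms $\omega_k'G_k$ satisfies

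$$
\mathbb E_{\mathbb U}[\Xi^2\mid Z]\preceq\frac MN\,\mathbb E_{\mathbb U}[\omega_1G_1^2\mid Z]=\frac MN(\Sigma-\Sigma^2)\preceq\frac MN\Sigma .
$$

In an eigenbasis $(v_i)$ of $\Sigma$, we have $\|\Xi\|_1\le\sum_i(v_i^\top\Xi^2v_i)^{1/2}$. Jensen's inequality therefore gives $\mathbb E_{\mathbb U}[\|\Xi\|_1\mid Z]\le\sqrt{M/N}\operatorname{Tr}\Sigma^{1/2}$. Averaging over $Z$,

$$
\mathbb E_{\mathbb P}\|\Sigma_p-\Sigma\|_1\le\sqrt{MD_j/N}+4\beta_M.\tag{11}
$$

*Step 4: entropy.* We have $\Sigma_{\widehat Q}^Z=\mathbb E_{\mathbb U}[\Sigma_q\mid Z]$. By Lemma 3(a,b), $H+1$ is an integral of infima of affine functions, so Jensen's inequality applies to $H$. Since $0\le H(\Sigma_q)\le\log N$,

$$
H_j(\widehat Q)\ge\mathbb E_{\mathbb U}[\mathbf 1_{A_j}H(\Sigma_q)]\ge\mathbb E_{\mathbb P}[\mathbf 1_{A_j}H(\Sigma_q)]-\mathrm{TV}(\mathbb P,\mathbb U)\log N .
$$

Lemma 3(c) with $B=\log N$, together with (11), gives

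$$
\mathbb E_{\mathbb P}[\mathbf 1_{A_j}H(\Sigma_p)]\ge H_j(P)-\frac{\log N}2\Big(\sqrt{MD_j/N}+4\beta_M\Big)-2\sqrt{D_j/N}.
$$

Combine these two bounds with (9) and (10). Because $M$, $D_j$ and $\log N$ are all at least $1$, the total loss is at most $\gamma+3\log N\,(\sqrt{MD_j/N}+\beta_M)$.

*Step 5: running time.* Perform only the runs with $i\le\log_2(1+n^2\log N)$, and return the uniform rule if all of them abort. By Theorem 1 and (8), this does not change the output on the success event.

All stakes are then at most $1+n\log N$. Each call to Lemma 2 therefore makes $O(n^3\log N)$ updates. By Lemma 1, each update needs $m$ eigendecompositions of $N\times N$ matrices and polynomially many further operations. Training makes at most $n$ calls per run, and generating one output makes at most one call. ∎
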